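\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\mx}[1]{\|#1\|_{\max}}

\begin{document}
\title{A Short Convergence Proof for the Distributed Fixed Point Method DFIX}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DFIX is the method of Jakoveti\'c, Kreji\'c, Krklec Jerinki\'c, Malaspina and Micheletti for solving a linear system whose equations are held by the nodes of a directed network. We give a short proof of their theorem that DFIX converges linearly when the iterative matrix has infinity norm below one, the weights are row stochastic, and the network is strongly connected with self-loops. The proof bounds the errors, entry by entry, by a plain consensus iteration. The same argument covers time-varying networks that are jointly fully connected over windows of a fixed length and whose positive weights are uniformly bounded away from zero. It gives an explicit contraction factor, which is attained on directed cycles.
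\end{abstract}

\section{Introduction}

This note concerns a nonsingular linear system
\begin{equation}\label{ls}
Ay=b,\qquad A\in\R^{n\times n},\quad b\in\R^n,
\end{equation}
with solution $y^*$, rewritten in an equivalent fixed point form
\begin{equation}\label{fp}
y=My+d.
\end{equation}
Node $i$ of a directed network knows only the $i$-th equation of \eqref{fp}, and every node wants the whole vector $y^*$. In the DFIX method of Jakoveti\'c et al.\ \cite{dfix}, each node recomputes one component of its estimate from its own equation and then averages the estimate with those of its neighbours.

The main result of \cite{dfix}, Theorem 1 there, assumes $\|M\|_\infty<1$, row stochastic weights, and a strongly connected network with self-loops. It says that the largest error shrinks by a fixed factor every $\delta$ iterations, where $\delta$ is the diameter. Theorem 2 there is its time-varying counterpart. The proof writes the method as an iteration in $\R^{n^2}$ and first shows that the error norm does not increase. It then treats each error component by induction on the distance between two nodes, following a shortest path backwards. Each distance has its own time lag and its own recursively defined constant. For time-varying networks the induction is repeated with joint paths and joint distances. This is the simplest earlier proof of the full result that we know. Our comparisons and statement numbers refer to \cite{dfix}; of the journal version \cite{journal} we have seen only the abstract.

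Several related arguments are available. For a fixed network, the existence of a contraction factor can be deduced from Azimzadeh's theorem on powers of substochastic matrices \cite[Theorem 2.5]{azimzadeh}, but the proof of that theorem contains a similar induction along walks. Fullmer, Wang and Morse \cite{fwm} bound the norms of local errors through products of the weight matrices. Their convergence theory, continued in \cite{fm}, is for paracontractions in a $p$-norm with $1<p<\infty$. Closest to this note is the work of Liang, Song and Yuan \cite[Section 3.2]{pulm}, who alternately average the rows of a square matrix and reset its diagonal to $1/n$. Up to the order of the two steps, this is DFIX with $M=0$. They obtain the factor $1-\eta$, where $\eta$ is a lower bound for the entries of a product of weight matrices, from a lemma on products of principal submatrices. Their proof uses the fact that the reset entries have zero error, which decouples the columns and fails for general $M$.

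The proof below rests on one observation. Let $\mu=\|M\|_\infty$ and scale the initial errors to be at most $1$. Then \emph{the local step of DFIX preserves every entrywise error bound whose values lie between $\mu$ and $1$}. Averaging keeps such values between $\mu$ and $1$. Hence every local step after the first can be ignored, and the error bound evolves by consensus alone. One matrix inequality then replaces the preliminary monotonicity estimate, the induction on distance, the time lags and the recursive constants. No outside result is needed.

The underlying mechanism, that node $j$ reduces the $j$-th error and averaging spreads the reduction, is that of \cite{dfix}. Enclosing iterates in boxes is a classical device for maximum norm contractions \cite{bt}, as is comparison with an explicit supersolution. Our contribution is the choice of the bound \eqref{B} and the resulting proof.

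Section 2 fixes the assumptions. Sections 3 and 4 treat fixed and time-varying networks, respectively. Section 5 gives three examples, on which the proofs do not depend, and Section 6 concludes.

\section{Preliminaries}

Let $\G=(\V,\E)$ be a directed graph on $\V=\{1,\dots,n\}$, $n\ge2$, where $(j,i)\in\E$ means that $j$ can send to $i$. The hypotheses are those of \cite{dfix}.

\medskip
\noindent\textbf{Assumption A1.} Every node of $\G$ has a self-loop and can be reached from every other node by a directed path.

\medskip
\noindent\textbf{Assumption A2.} The rows of $W=[w_{ij}]\in\R^{n\times n}$ sum to one, with $w_{ij}>0$ if $(j,i)\in\E$ and $w_{ij}=0$ otherwise.

\medskip
We write $\delta$ for the diameter of $\G$, and $w_{\min}>0$ for a lower bound on the positive entries of $W$. The matrix of all ones is $J$. Absolute values of matrices and inequalities between matrices are entrywise. Finally,
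\[
\|M\|_\infty=\max_i\sum_j|m_{ij}|,\qquad \mx{E}=\max_{i,j}|e_{ij}|.
\]

\section{DFIX method}

At iteration $k$, node $i$ holds an estimate $x_i^k=(x_{i1}^k,\dots,x_{in}^k)$ of $y^*$. The initial estimates are arbitrary.

\medskip
\noindent\textbf{Algorithm DFIX} \cite[equation (8)]{dfix}. For $k=0,1,\dots$, every node $i$ performs two steps.
\begin{itemize}
\item[] \emph{Step 1.} Set $\hat x_{ii}^{k+1}=\sum_j m_{ij}x_{ij}^k+d_i$, and $\hat x_{ij}^{k+1}=x_{ij}^k$ for $j\ne i$.
\item[] \emph{Step 2.} Set $x_i^{k+1}=\sum_j w_{ij}\hat x_j^{k+1}$.
\end{itemize}

Collect the errors $e_{ij}^k=x_{ij}^k-y_j^*$ and $\hat e_{ij}^k=\hat x_{ij}^k-y_j^*$ in $n\times n$ matrices $E^k$ and $\hat E^k$. Since $y^*=My^*+d$ and the rows of $W$ sum to one, the two steps read
\begin{equation}\label{err}
\hat e_{ii}^{k+1}=\sum_j m_{ij}e_{ij}^k,\qquad
\hat e_{ij}^{k+1}=e_{ij}^k\quad(j\ne i),\qquad
E^{k+1}=W\hat E^{k+1}.
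\end{equation}
The number $\mx{E^k}$ is the infinity norm of the stacked error vector of \cite{dfix}. The next statement is therefore Theorem 1 of that paper, with the index shifted and the constant made explicit.

\begin{theorem}\label{t1}
Suppose that A1 and A2 hold and that $\|M\|_\infty=\mu<1$. Then, for all initial estimates and all $k\ge0$,
\[
\mx{E^{k+\delta}}\le\tau\,\mx{E^k},
\]
where
\[
\tau=1-(1-\mu)\min_{i,j}(W^\delta)_{ij}\ \le\ 1-(1-\mu)w_{\min}^\delta\ <\ 1.
\]
\end{theorem}

\begin{proof}
Recursion \eqref{err} is linear and the same at every iteration, so we may take $k=0$ and $\mx{E^0}=1$. Put
\begin{equation}\label{B}
B_t=J-(1-\mu)W^t,\qquad t\ge0.
\end{equation}
The powers of $W$ are row stochastic, so $\mu J\le B_t\le J$ and $WB_t=B_{t+1}$.

We claim that $|\hat E^{t+1}|\le B_t$ for all $t\ge0$. By \eqref{err}, when all errors have modulus at most $1$, Step 1 writes numbers of modulus at most $\mu$ on the diagonal and changes nothing else. This gives the claim for $t=0$, since $B_0$ has $\mu$ on the diagonal and $1$ elsewhere. If the claim holds for $t$, then
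\begin{equation}\label{key}
|E^{t+1}|\le W|\hat E^{t+1}|\le WB_t=B_{t+1}.
\end{equation}
Step 1 preserves this bound, because $\mu J\le B_{t+1}\le J$. So the claim holds for $t+1$.

Taking $t=\delta-1$ in \eqref{key} gives $\mx{E^\delta}\le\tau$. Finally, $(W^\delta)_{ij}\ge w_{\min}^\delta$, since a shortest path from $j$ to $i$ can be padded with self-loops to length $\delta$.
\end{proof}

The case $t=0$ of \eqref{key} also shows that the error norm never increases. Hence $\mx{E^k}\le\tau^{\lfloor k/\delta\rfloor}\mx{E^0}$, and every local estimate converges linearly to $y^*$.

\begin{remark}
In \cite{journal} a node may hold several equations. Suppose that there are $N\ge2$ nodes, that each equation is held by some node, and that in Step 1 a node recomputes all components whose equations it holds. Let $C$ be the $N\times n$ matrix with $c_{ij}=1$ if node $i$ holds equation $j$, and $c_{ij}=0$ otherwise. The proof applies with $B_t=J-(1-\mu)W^tC$, the positions of the ones of $C$ taking the place of the diagonal. It gives the same $\tau$, because each column of $C$ contains a one.
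\end{remark}

\section{Time-varying Network}

Now let iteration $k$ use a graph $\G_k=(\V,\E_k)$ and a weight matrix $W_k$. The only change in \eqref{err} is that $E^{k+1}=W_k\hat E^{k+1}$.

\begin{definition}\label{joint}
The sequence $\{\G_k\}$ is \emph{jointly fully connected for sequences of length $\bar m$} if, for every $k\ge0$ and all nodes $i,j$, there are nodes $j=s_0,s_1,\dots,s_{\bar m}=i$ with $(s_t,s_{t+1})\in\E_{k+t}$ for $0\le t<\bar m$.
\end{definition}

\noindent\textbf{Assumption A3.} Each $\G_k$ contains all self-loops, and Definition \ref{joint} is satisfied for some $\bar m\ge1$.

\medskip
Two conventions need to be made explicit. First, one constant $w_{\min}>0$ bounds the positive entries of all the $W_k$ from below. Second, edges are traversed in the order in which the graphs occur, although Definition 3 of \cite{dfix} writes the composition in the opposite order. The proof of Theorem 2 in \cite{dfix} uses both conventions, and Section 5 shows that the statement is false without either one.

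\begin{theorem}\label{t2}
Suppose that A3 holds, that each $W_k$ satisfies A2 for $\G_k$ with a common $w_{\min}>0$, and that $\|M\|_\infty=\mu<1$. Then, for all initial estimates and all $k\ge0$,
\[
\mx{E^{k+\bar m}}\le\sigma\,\mx{E^k},\qquad \sigma=1-(1-\mu)w_{\min}^{\bar m}<1.
\]
\end{theorem}

\begin{proof}
The hypotheses are unchanged by a shift of time, so again take $k=0$ and $\mx{E^0}=1$. Put
\[
B_t=J-(1-\mu)W_{t-1}\cdots W_0,
\]
the empty product being $I$. Then $B_0$ is as before, $\mu J\le B_t\le J$, and $W_tB_t=B_{t+1}$. The induction in Theorem \ref{t1} used only these properties, so with $W_t$ in place of $W$ in \eqref{key} it gives $|E^{\bar m}|\le B_{\bar m}$. The walk in Definition \ref{joint} contributes at least $w_{\min}^{\bar m}$ to the $(i,j)$ entry of $W_{\bar m-1}\cdots W_0$. Hence $B_{\bar m}\le\sigma J$.
\end{proof}

\begin{remark}
Suppose only that the graphs contain all self-loops and that the union of any $\bar p$ consecutive graphs is strongly connected. This is so under Assumption A3$'$ of \cite{dfix}, that their composition is strongly connected, whichever order of composition is meant. The set of nodes reached from a given node never shrinks. Until it equals $\V$, some edge leaves it within every $\bar p$ iterations, and it gains a node. So A3 holds with $\bar m=(n-1)\bar p$. This counting argument is standard; compare \cite[Proposition 1]{pulm}.
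\end{remark}

\section{Examples}

In each example $d=y^*=0$ and $E^0=J$.

\subsection{The factor is attained}
Take the directed cycle $1\to2\to\dots\to n\to1$, with weight $w\in(0,1/2]$ on its edges and $1-w$ on the self-loops. Then $\delta=n-1$, and we take $w_{\min}=w$. Let $M=\mu I$ with $0\le\mu<1$. For $1\le t\le n-1$, induction in \eqref{err} gives
\[
e^t_{t+1,1}=1-(1-\mu)w^t,\qquad e^t_{i1}=1\quad(i>t+1).
\]
Thus $\mx{E^\delta}\ge1-(1-\mu)w_{\min}^\delta$, and Theorem \ref{t1} holds with equality at $k=0$.

\subsection{The weights need a common lower bound}
Let $n=2$ and $M=0$, let every $\G_k$ be complete, and let both off-diagonal entries of $W_k$ be $2^{-k-2}$. Then $e_{21}^{k+1}=(1-2^{-k-2})e_{21}^k$. Hence $e_{21}^k\ge1-\sum_{t\ge0}2^{-t-2}=1/2$ for all $k$, and the error does not tend to zero.

\subsection{The order of the graphs matters}
Let $n=3$ and $M=0$. Besides the self-loops, give $\G_0$ the edges $(1,2),(1,3)$ and $\G_1$ the edges $(2,1),(3,1)$, and let all later graphs be complete. For every $k$, any node can be joined to any other by an edge of $\G_{k+1}$ followed by an edge of $\G_k$. So the reversed form of A3 holds with $\bar m=2$. However, $e_{32}^2=e_{32}^1=1$, so the first two iterations give no contraction.

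\section{Conclusions}

When $\|M\|_\infty=\mu<1$ and the weights are row stochastic, the normalized errors of DFIX are dominated, from the first iteration on, by the consensus iteration started at $J-(1-\mu)I$. This comparison uses no connectivity. The assumptions on the network serve only to bound the entries of a product of weight matrices from below, and both convergence theorems of \cite{dfix} follow from that bound.

\end{document}
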